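# Stochastic Interpolants: Likelihood Control with Sublinearly Many Drift Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albergo, Boffi and Vanden-Eijnden showed that the regression losses of a stochastic interpolant control the likelihood of its generative SDE, provided the SDE is solved exactly. We prove likelihood control for samplers that evaluate the learned fields finitely many times. The coupling of the base and the target is arbitrary, the interpolant may be nonlinear, and the learned fields need only be measurable. For interpolants in $\mathbb R^d$ with sub-Gaussian velocities, the continuous-time bound is attained up to a factor $1+o(1)$ and an additive error $\delta$ with $\widetilde O(d)$ evaluations. This count is optimal up to logarithms. If the acceleration is also sub-Gaussian and the losses are polynomially small, then $\widetilde O(d^{7/8})$ evaluations suffice, and $\widetilde O(d^{3/4})$ suffice on average over the amplitude of the latent variable. All these counts are polylogarithmic in $1/\delta$, whereas the known general bound is $\widetilde O(d^2/\delta)$. The main new tool is a look-ahead test that certifies its own query point.

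## 1. Introduction

### 1.1 Background and motivation

A stochastic interpolant [ABV] joins two laws $\rho_0,\rho_1$ on $\mathbb R^d$ by a process such as
$$x_t=(1-t)x_0+tx_1+\sqrt{2t(1-t)}\,z,\tag{1.1}$$
where $(x_0,x_1)$ is a coupling of $\rho_0,\rho_1$ and $z$ is an independent standard Gaussian. The velocity $b$ and the score $s$ of its law are learned by regression. Given estimates $\hat b,\hat s$, the generative model is
$$d\hat X_t=(\hat b+\epsilon\hat s)(t,\hat X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad \hat X_0\sim\rho_0 .$$
The main guarantee for this model [ABV, Lemma 22 and Theorem 23] is
$$\mathsf{KL}(\rho_1\|\operatorname{Law}\hat X_1)\le \mathcal E:=\frac1{4\epsilon}\int_0^1\mathbb E\big|(\hat b-b)+\epsilon(\hat s-s)\big|^2(t,x_t)\,dt.\tag{1.2}$$

The process $\hat X$ reads its drift at a continuum of times. We ask how many evaluations are needed for likelihood control. For diffusion models, where $\rho_0$ is Gaussian and independent of the data, this was settled in December 2026. For general interpolants the known bound is quadratic in $d$ and polynomial in the accuracy.

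### 1.2 Main contributions and organization

- Section 2 extends (1.2) to samplers with adaptively chosen steps (Theorem 4).
- Section 3.1 shows that $\widetilde O(d)$ evaluations give $\mathsf{KL}\le(1+o(1))\mathcal E+\delta$, without early stopping (Theorem 5). It also shows that $\Omega(d)$ evaluations are necessary for such a bound (Proposition 6).
- Section 3.2 contains the main result (Theorem 7). With polynomially accurate fields, likelihood control needs only $\widetilde O(d^{7/8})$ evaluations, and $\widetilde O(d^{3/4})$ for an average latent amplitude.

Section 4 describes the samplers. The proofs are in Appendix A.

### 1.3 Related work

**Convergence bounds for interpolants.** Liu et al. [LCHH] show that the Euler–Maruyama scheme reaches KL error $\delta$, with early stopping, in $\widetilde O\big((d^2+d\sqrt{\mathbb E|x_1-x_0|^4})/\delta\big)$ steps. Related discretization bounds are given in [GCD] for Brownian-bridge interpolants and in [GBK] in a coupling-sensitive form. Zhou et al. [ZZCL] obtain total variation error $\delta$ in $\widetilde O(d^2/\delta)$ steps for flow matching with the exact velocity and an independent, well-conditioned smooth source. We know of no earlier bound for general couplings that is sublinear in $d$.

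**Diffusion models.** Here the complexity was reduced to $\widetilde O(d/\delta)$ in [BDDD], to $\widetilde O(d)$ in [CCDR], and to $\widetilde O(\sqrt d)$ in [C+] and [WZ]. The last bound matches the lower bound of [XP], and in this special case it is better than ours. The analysis in [C+] controls a whole step by the posterior covariance at its start, and it uses the fact that the signal-to-noise ratio increases along the path. A general interpolant has no such monotonicity.

**Ideas taken from earlier work.** Randomized parametrix expansions go back to [BK, HTT]. They were turned into samplers in [BJL] and, in high dimension, in [C+, WZ]. Our Lemma 3 is a variant of those correctors, and we claim no novelty for its principle. It has a Rényi guarantee and replaces rejection by the sign flip of the Barker proposal [LZ].

Dyadic adaptive steps and random probes of the posterior covariance come from [C+]. Changing variables on a set where the Euler map is injective is used in [ZZCL]. Averaging over the noise level follows [BDDD]. The new ingredients are the look-ahead test, the way it forces injectivity without trusting the learned field (Lemma 10), and the bound on how often it fails.

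### 1.4 Notation

We write $\pi[\Phi]$ for the mean of $\Phi$ under $\pi$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. We use
$$\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathsf D_{1+L}(p\|q)=\tfrac1L\log\mathbb E_p(p/q)^L.$$
The map $\Pi_F$ is the projection onto the centered ball of radius $F$. The constants $c,C$, and those hidden in $\lesssim$, depend only on the constant $K$ of Assumption 2. The symbol $\widetilde O$ also hides powers of the logarithmic parameter $L$. One *evaluation* returns $(\hat b,\hat s)$ at one point $(t,x)$.

## 2. Sampling framework

### 2.1 Definitions and assumptions

**Definition 1 (Stochastic interpolant).** Let $\nu$ be any coupling of $\rho_0$ and $\rho_1$. Let $I$ be measurable and $C^1$ in $t$, with $I(0,x_0,x_1)=x_0$ and $I(1,x_0,x_1)=x_1$. For an amplitude $a\in[1,2]$, set
$$x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad\gamma^2(t)=a\,t(1-t),$$
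where $(x_0,x_1)\sim\nu$ and $z\sim\mathsf N(0,Id)$ are independent.

Let $\rho(t)$ be the law of $x_t$, and put
$$b=\mathbb E[\partial_tI+\dot\gamma z\mid x_t=x],\qquad s=\nabla\log\rho=-\gamma^{-1}\mathbb E[z\mid x_t=x],\qquad b_{\mathsf F}=b+\epsilon s.$$
The estimates $\hat b,\hat s$ are Borel functions, and $\hat b_{\mathsf F}=\hat b+\epsilon\hat s$. Their total loss is
$$\Delta=\int_0^1e(t)\,dt,\qquad e(t)=\mathbb E\big(|\hat b-b|^2+|\hat s-s|^2\big)(t,x_t).$$
This is twice the sum of the excess values of the two objectives in [ABV].

**Assumption 2.** Let $S_j=\sup_t|\partial_t^jI(t,x_0,x_1)|$.

- (A1) $\mathbb E\exp(S_1^2/K^2)\le e^d$, and $\rho_1$ has Fisher information at most $\mathsf{FI}<\infty$.
- (A2) $I$ is $C^2$ in $t$, and $\mathbb E\exp(S_2^2/K^2)\le e^d$.

For (1.1) we have $S_1=|x_1-x_0|$ and $S_2=0$. The moment conditions then hold with $K=6$, under every coupling, if each endpoint is a law on $[-1,1]^d$ convolved with a Gaussian of variance at most one. Finite Fisher information is also assumed in [ABV]. We use it only to avoid early stopping.

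### 2.2 Generative models

Fix $\epsilon>0$ and an integer $L\ge1$. A step of length $h$ from $(t,x)$, with reference velocity $u$, targets the clipped equation
$$dX=\big(u+\Pi_{F_h}(\hat b_{\mathsf F}-u)\big)\,dt+\sqrt{2\epsilon}\,dW,\qquad F_h^2=\frac{\epsilon}{128Lh}.\tag{2.1}$$

**Algorithm 1 (One step).** Put
$$G(r,y)=\sqrt{h/2\epsilon}\;\Pi_{F_h}\big(\hat b_{\mathsf F}(t+hr,\,x+hru+\sqrt{2\epsilon h}\,y)-u\big).$$

1. Draw $\ell_1,\ell_2,\dots$ independently and uniformly from $(0,1)$. Set $r_0=1$ and $r_j=r_{j-1}-\ell_j^2$. Let $n$ be the last index with $r_n>0$.
2. Sample a Brownian motion $B$ at $r_n<\dots<r_0$. For $1\le j\le n$, set $\xi_j=(B_{r_{j-1}}-B_{r_j})/\ell_j$ and $\alpha_j=2G(r_j,B_{r_j})\cdot\xi_j$.
3. Clip $\alpha_j$ to $\tilde\alpha_j\in[-\frac13,\frac13]$, and set $\tilde m=\sum_{j=1}^n\tilde\alpha_1\cdots\tilde\alpha_j$.
4. Return $x+hu+\sqrt{2\epsilon h}\,(B_{r_1}\pm\ell_1\xi_1)$, choosing $+$ with probability $(1+\tilde m)/2$.

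**Lemma 3.** *Algorithm 1 makes at most five evaluations on average. Its output law $\tilde p$ and the transition law $\hat p$ of (2.1) satisfy $\mathsf D_{1+L}(\hat p\|\tilde p)\le e^{-L}$.*

### 2.3 Likelihood control

A *rule* chooses each pair $(h,u)$ from the points computed so far and from independent randomness. Let $X$ be a diffusion with drift $b_{\mathsf F}$, noise $\sqrt{2\epsilon}\,dW$ and marginals $\rho(t)$. Applying the rule to the values of $X$ produces piecewise constant processes $u_t$ and $F_t$.

**Theorem 4 (Likelihood control).** *Suppose $\mathbb ES_1^2<\infty$. Suppose a rule covers $[t_0,t_1]\subset(0,1)$ in at most $N$ steps. Let $\tilde\rho$ be the law obtained by running Algorithm 1 with this rule from an initial law $\mu$. Then*
$$\mathsf{KL}(\rho(t_1)\|\tilde\rho)\le\Big(1+\frac1L\Big)\big(\mathsf{KL}(\rho(t_0)\|\mu)+\mathcal E+\mathcal T\big)+Ne^{-L},$$
*where*
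$$\mathcal T=\frac1{4\epsilon}\,\mathbb E\int_{t_0}^{t_1}\big(|b_{\mathsf F}(t,X_t)-u_t|-F_t\big)_+^2\,dt.$$
*The same bound holds between the two joint laws of the rule's randomness and all the step endpoints.*

Lemma 3 and Theorem 4 are proved in Appendix A.1. They reduce sampling to predicting the true drift, along the true process, to within $F_h$.

## 3. Instantiations and extensions

Let $\delta\in(0,1)$ and set
$$L=\big\lceil C_0\log\big((d+\mathsf{FI}+\epsilon+1/\epsilon)/\delta\big)\big\rceil,$$
where $C_0=C_0(K)$ is large. Any larger integer $L$ may also be used. We write $\tilde\rho_1$ for the law of the output.

### 3.1 The continuous-time bound at linear cost

**Theorem 5.** *Assume (A1). For every $\epsilon>0$, the sampler of Section 4.1 makes $O\big((\epsilon+1/\epsilon)(d+L)L^2\big)$ evaluations on average and satisfies*
$$\mathsf{KL}(\rho_1\|\tilde\rho_1)\le(1+1/L)\,\mathcal E+\delta .$$

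**Proposition 6 (Optimality).** *Let $\epsilon=1$, $M\ge1$ and $d\ge6400M$. Consider a sampler that knows $\rho_0$ and $\gamma$, and otherwise has access only to evaluations. Suppose it achieves $\mathsf{KL}(\rho_1\|\tilde\rho_1)\le M\mathcal E+\frac1{100}$ whenever (A1) holds with $K=1$ and $\mathsf{FI}=d$. Then its worst-case expected number of evaluations is at least $cd/M$.*

Both are proved in Appendix A.2. A deeper trade-off of this kind for diffusion models is proved in [C+, WZ].

**Remark (Heavy tails).** Suppose only that $\mathbb ES_1^8\lesssim d^4$, an eighth-moment condition as in [LCHH]. The proof of Theorem 5, with the inequality $(y-R)_+^2\le y^8/R^6$, then gives $\widetilde O(d^{4/3}\delta^{-1/3})$ evaluations at $\epsilon=1$.

### 3.2 Sublinear cost

Put $D=d+L^4$.

**Theorem 7 (Sublinear likelihood control).** *Assume (A1) and (A2), and let $D^{-1/4}\le\epsilon\le1$. The sampler of Section 4.2 satisfies*
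$$\mathsf{KL}(\rho_1\|\tilde\rho_1)\le D^4\Delta+\delta.$$
*If $\Delta\le D^{-5}$, its expected number of evaluations is at most*
$$L^C\Big(\epsilon D+\frac{\bar Q(a)}{\epsilon^3D}\Big),$$
*where $\bar Q$ is determined by $I,\nu,L$ and satisfies*
$$\sup_{a\in[1,2]}\bar Q(a)\lesssim D^{3/2},\qquad\int_1^2\bar Q(a)\,da\lesssim D.$$
*In particular, $\epsilon=D^{-1/8}$ gives $\widetilde O(d^{7/8})$ evaluations for every amplitude. The choice $\epsilon=D^{-1/4}$ gives $\widetilde O(d^{3/4})$ evaluations on average over $a\in[1,2]$.*

The proof occupies Appendices A.3 and A.4. The second rate is obtained by drawing $a$ once, before training. We have not optimized the powers of $D$ that accompany $\Delta$.

## 4. Algorithmic aspects

### 4.1 Endpoints and fixed steps

Let $t_0=2^{-L}$ and $t_1=1-t_0$. Both samplers start from $x_0+\gamma(t_0)z$ with $x_0\sim\rho_0$. They cross $[t_0,t_1]$ by Algorithm 1, and then add a centered Gaussian of covariance $\sqrt{t_0}\,Id$.

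Split $[t_0,t_1]$ into the *blocks* $[2^{-j-1},2^{-j}]$, $1\le j<L$, and their mirror images. On a block of length $\tau$, measure time in units of $\tau$ and space in units of $\sqrt\tau$. This leaves $\epsilon$ and the integrated losses unchanged. In these units the block is $[0,1]$ and
$$\tfrac12\le\gamma\le2,\qquad|\dot\gamma|+|\ddot\gamma|\lesssim1,\qquad|\partial_t^jI|\le S_j .$$
We use these units within each block from now on.

The sampler of Theorem 5 takes $u=0$ and the fewest equal steps for which $F_h\ge C(1+\epsilon)\sqrt{d+L}$.

### 4.2 Adaptive steps

Set
$$\sigma=\frac1{L\sqrt D},\qquad h_0=\frac{\sigma^2}\epsilon,\qquad\kappa_h^2=\frac{\epsilon}{hDL^3},\qquad\Lambda_h=\frac1{h^2DL^3}.$$
The step lengths are $h=2^{-j}h_0$. Let $h_*$ be the largest of them with $\kappa_h\ge1$.

**Algorithm 2 (Test of $[t,t+h]$ at the point $x$).** All fields are evaluated at time $t$. Draw independent standard Gaussians $\xi_0,\dots,\xi_L$, and set
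$$u=\hat b(x)+\xi_0/\sqrt D,\qquad y=x+hu.$$
The test passes if the following three conditions hold.

- (T1) $|\hat s(x+\sigma\xi_j)-\hat s(x)|\le\sigma\Lambda_h$ for $j=1,\dots,L$.
- (T2) $|u|\le L\sqrt D$ and $|\hat b(y)-u|\le\kappa_h\sqrt D$.
- (T3) $hu\cdot(\hat s(y)-\hat s(x))\le\kappa_h^2$.

In each block, draw $\theta$ uniformly from $[0,h_0]$. Cross $[0,\theta]$ in $\lceil\theta/h_*\rceil$ equal steps with $u=0$. Then process consecutive intervals of length $h_0$ recursively:

- An interval of length $h_*$ is crossed in one step with $u=0$.
- A longer interval is tested at the current point. If the test passes, the interval is crossed in one step with the velocity $u$ of the test. Otherwise its two halves are processed in order.

The last step is cut at the end of the block.

Condition (T1) bounds the posterior covariance at $x$. Condition (T3) shows that the posterior hardly changes between $x$ and $y$, but only if $\hat s(y)$ is accurate. An $L^2$ bound does not guarantee this, because the law of $y$ could concentrate where the estimates are wrong. Condition (T2) prevents this concentration. Whatever the value of $\hat b(y)$, it is consistent with only one starting point.

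## 5. Conclusion

The likelihood bound of [ABV] can be realized with nearly linearly many evaluations, and no fewer in general. With accurate fields and controlled acceleration, sublinearly many evaluations suffice for every coupling. We do not reach the rate $\sqrt d$ known for diffusion models, and the optimal exponent for general interpolants remains open.

## Appendix A. Proofs

We use three standard facts.

- *Superposition* [Tr, Theorem 2.5]. Suppose a weakly continuous curve of laws solves $\partial_t\rho+\nabla\cdot(f\rho)=\epsilon\nabla^2\rho$ weakly, with $\iint|f|\,d\rho\,dt<\infty$. Then it is the curve of marginals of a weak solution of $dX=f\,dt+\sqrt{2\epsilon}\,dW$.
- *Entropy bound* [La, Lemma 4.4]. The KL divergence of the path law of such a solution from that of the SDE with a bounded drift $g$ and the same start is at most $\frac1{4\epsilon}\mathbb E\int|f-g|^2dt$.
- *Martingale tails.* A continuous vector martingale starting at $0$ satisfies $\mathbb P(|M_v|\ge\lambda,\ \operatorname{tr}\langle M\rangle_v\le\beta)\le2e^{-\lambda^2/2\beta}$. Indeed, $\cosh(\vartheta|M|)e^{-\vartheta^2\operatorname{tr}\langle M\rangle/2}$ is a supermartingale for every $\vartheta$.

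Here and below $\nabla^2$ is the Laplacian.

### A.1 Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** We have $\ell_1^2+\dots+\ell_{n+1}^2\le2$, so Wald's identity gives $\mathbb En\le5$.

After rescaling, (2.1) becomes $d\bar X=G\,dr+dB$ on $[0,1]$, with $\bar X_0=0$ and $|G|\le\beta:=(256L)^{-1/2}$. Let $P_r$ be the heat semigroup. For bounded Borel $\psi$, Duhamel's formula reads
$$\mathbb E\psi(\bar X_r)=P_r\psi(0)+\int_0^r\mathbb E\,(G\cdot\nabla P_{r-r'}\psi)(r',\bar X_{r'})\,dr'.$$
Substitute $r'=r-\ell^2$, use $\nabla P_{\ell^2}\psi(y)=\ell^{-1}\mathbb E[\xi\,\psi(y+\ell\xi)]$, and iterate. The $j$th term is $\mathbb E[1_{n\ge j}\,\alpha_1\cdots\alpha_j\,\psi(B_1)]$, and the remainder after it is at most $(2\beta)^{j+1}\sup|\psi|$. Hence $\bar X_1$ has density
$$w=\mathbb E[1+m\mid B_1],\qquad m=\sum_{j=1}^n\alpha_1\cdots\alpha_j,$$
with respect to $\mathsf N(0,Id)$.

Replacing $\xi_1$ by $-\xi_1$ changes the sign of $\tilde m$. So the rescaled output has density $\tilde w=\mathbb E[1+\tilde m\mid B_1]\in[\frac12,\frac32]$.

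Let $m_j=\alpha_j(1+m_{j+1})$ with $m_{n+1}=0$, and define $\tilde m_j$ likewise. Then
$$m_j-\tilde m_j=\alpha_j(m_{j+1}-\tilde m_{j+1})+(\alpha_j-\tilde\alpha_j)(1+\tilde m_{j+1}).$$
Condition on the $\ell_i$. Given $B$ up to time $r_j$, the variables $m_{j+1},\tilde m_{j+1}$ are fixed, and $\alpha_j$ is a centered Gaussian with standard deviation at most $2\beta\le\frac18$. Therefore
$$\|m_j-\tilde m_j\|_2\le2\beta\|m_{j+1}-\tilde m_{j+1}\|_2+3\beta e^{-1/(144\beta^2)},$$
which gives $\|w-\tilde w\|_2\le\frac12e^{-16L/9}$.

Girsanov's theorem gives $\mathbb Ew^{2L}\le e^{2L^2\beta^2}$. Since $y^{1+L}\le1+(1+L)(y-1)_+y^L$ for $y\ge0$,
$$\mathbb E\big[\tilde w\,(w/\tilde w)^{1+L}\big]\le1+(1+L)2^L\|w-\tilde w\|_2\,e^{L/256}\le1+Le^{-L}.\qquad\blacksquare$$

**Proof of Theorem 4.** Differentiating $\mathbb E\psi(x_t)$ gives $\partial_t\rho+\nabla\cdot(b\rho)=0$. This is the Fokker–Planck equation with drift $b_{\mathsf F}$, so $X$ exists by superposition.

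Let $\mathbb P,\hat{\mathbb P},\tilde{\mathbb P}$ be the joint laws of the rule's randomness and the step endpoints under $X$, under (2.1), and under Algorithm 1. The last two start from $\mu$.

If $|g|>F$, then
$$|f-\Pi_Fg|^2-|f-g|^2\le(|g|-F)(2|f|-|g|-F)\le(|f|-F)_+^2.$$
Apply this with $f=b_{\mathsf F}-u$ and $g=\hat b_{\mathsf F}-u$. The entropy bound, used step by step, gives
$$\mathsf{KL}(\mathbb P\|\hat{\mathbb P})\le\mathsf{KL}(\rho(t_0)\|\mu)+\mathcal E+\mathcal T.$$
Lemma 3 and successive conditioning give $\mathsf D_{1+L}(\hat{\mathbb P}\|\tilde{\mathbb P})\le Ne^{-L}$. Finally, the Donsker–Varadhan inequality applied to $L\log(d\hat{\mathbb P}/d\tilde{\mathbb P})$ yields
$$\mathsf{KL}(\mathbb P\|\tilde{\mathbb P})\le(1+1/L)\,\mathsf{KL}(\mathbb P\|\hat{\mathbb P})+\mathsf D_{1+L}(\hat{\mathbb P}\|\tilde{\mathbb P}).\qquad\blacksquare$$

### A.2 Proofs of Theorem 5 and Proposition 6

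**Endpoints.** By convexity of the KL divergence, the initial error is at most $t_0^2\,\mathbb ES_1^2/2\gamma^2(t_0)\lesssim t_0d$.

For the last step let $v=\sqrt{t_0}$. By superposition there is a stationary diffusion with law $\rho_1$, drift $\frac12\nabla\log\rho_1$ and unit noise. Given $(x_{t_1},x_1)$, run it from $x_1$ for time $v$. Compare it with a Brownian motion from $x_1$ with constant drift $(x_{t_1}-x_1)/v$, whose endpoint has law $\mathsf N(x_{t_1},v\,Id)$. The entropy bound and the chain rule give
$$\mathsf{KL}(\rho_1\|\tilde\rho_1)-\mathsf{KL}(\rho(t_1)\|\tilde\rho)\le\frac{v\,\mathsf{FI}}4+\frac{\mathbb E|x_{t_1}-x_1|^2}v\lesssim\sqrt{t_0}\,(\mathsf{FI}+d).$$
For large $C_0$, the two endpoints together cost at most $\delta/2$.

**Proof of Theorem 5.** On a block, $b_{\mathsf F}$ is the conditional mean of a vector of norm at most $S_1+C(1+\epsilon)|z|$. Jensen's inequality and (A1) give $\mathcal T\lesssim L(\epsilon+1/\epsilon)e^{-L}$. There are fewer than $2L$ blocks, each with $O\big((\epsilon+1/\epsilon)(d+L)L\big)$ steps. Now apply Lemma 3 and Theorem 4. $\blacksquare$

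**Proof of Proposition 6.** We adapt the classical lower bound for Monte Carlo integration. Let $\varsigma^2=400M$, and let $\psi$ be a smooth bump supported in $(0,1)$ with $0\le\psi\le1$ and $\int\psi=\frac12$. Under the hypothesis $\pm$, let $\eta_0,\dots,\eta_{k-1}$ be independent signs with mean $\pm2\varsigma/\sqrt d$, where $k$ is odd. Put
$$\phi(t)=\sqrt d\int_0^t\sum_i\eta_i\psi(kr-i)\,dr.$$
As $k\to\infty$, we have $\phi(t)\to\pm\varsigma t$ uniformly in probability.

Take
$$x_0\sim\mathsf N(0,\varsigma^2Id),\qquad x_1=x_0+\phi(1)e_1,\qquad I=x_0+\frac{\phi(t)}{\phi(1)}(x_1-x_0).$$
Then (A1) holds with $K=1$ and $\mathsf{FI}=d$. Take the estimates
$$\hat s=-\frac{x}{\varsigma^2+\gamma^2},\qquad \hat b=\dot\phi\,e_1-\gamma\dot\gamma\hat s.$$
When $\sup|\phi|\le2\varsigma$, we have $\mathcal E\le4/\varsigma^2$. The output is then within total variation $0.1$ of $\rho_1$, by Pinsker's inequality. So for large $k$, the sign of its first coordinate identifies the hypothesis with probability at least $0.7$.

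The KL divergence between the transcripts under the two hypotheses is therefore bounded below by a constant. Each evaluation reveals at most one $\eta_i$, and so contributes $O(\varsigma^2/d)$ to this divergence. $\blacksquare$

### A.3 Posterior estimates

Call a quantity *negligible* if it is at most $D^Ce^{-cL}$. Say that an event holds *whp* if its complement has negligible probability. The constant $C_0$ is chosen last, so $L$ exceeds every other constant and negligible terms are smaller than any required power of $\delta/D$.

For $h_*\le h\le h_0$, write $\kappa=\kappa_h$ and $F=F_h$. The definitions, together with $\epsilon^4D\ge1$ and $D\ge L^4$, give
$$\begin{gathered}F=L\kappa\sqrt{D/128},\qquad h\sqrt{D\Lambda_h}=L^{-3/2},\qquad hF\le\sigma/2,\qquad h\sqrt D\le L^{-2},\\ h^2D\le\kappa^2/L^3,\qquad h\le\kappa^2/L,\qquad L\le\kappa^2D\le\Lambda_h,\qquad\Lambda_h\ge L\sqrt D.\end{gathered}\tag{A.1}$$

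Fix $t$ and omit it from the notation. Let $\omega=(x_0,x_1)$ and $V=\partial_tI$. Given a base point $x$, the following are functions of $\omega$:
$$z=\frac{x-I}\gamma,\qquad Z=\frac z\gamma,\qquad U=V+\dot\gamma z,\qquad Y=\Big(Z,\frac{|Z|^2}{\sqrt D}\Big)\in\mathbb R^{d+1}.$$
Let $\pi_w$ be the law of $\omega$ given $x_t=x+w$. Then
$$\pi_w\propto e^{-w\cdot Z}\pi_0,\qquad b(x+w)=\pi_w[U]+\frac{\dot\gamma}\gamma w,\qquad s(x+w)=-\pi_w[Z]-\frac w{\gamma^2}.\tag{A.2}$$
Jensen's inequality and differentiation of (A.2) give
$$\rho(x+w)\ge\rho(x)\,e^{w\cdot s(x)-|w|^2/2\gamma^2},\tag{A.3}$$
$$q(x):=(\nabla\cdot b+b\cdot s)(x)=-\gamma^{-1}\pi_0\big[V\cdot z+\dot\gamma(|z|^2-d)\big].\tag{A.4}$$

Call $x$ *typical* if
$$\pi_0\big[e^{|z|^2/8+S_1^2/2K^2}\big]\le e^D\quad\text{and}\quad\pi_0\big(\,\big||z|^2-d\big|+|V\cdot z|>L\sqrt D\,\big)\le e^{-L}.$$
Under the joint law of $(\omega,x_t)$, the variable $z$ is standard Gaussian and independent of $\omega$. Hence $x\sim\rho$ is typical whp, by Markov's inequality. At a typical point,
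$$|q(x)|\lesssim L\sqrt D,\qquad\operatorname{Var}_{\pi_0}(|Z|^2)\lesssim L^2D.$$

Put $\Gamma(w)=\operatorname{Cov}_{\pi_w}Y$ and $\Lambda(w)=1+\|\Gamma(w)\|$.

**Lemma 8.** *Let $x$ be typical, let $|w|,|w'|\le3$, and let $\xi$ be a standard Gaussian.*

*(a) We have $|b(x+w)|+|s(x+w)|\lesssim\sqrt D$ and $\|\nabla b(x+w)\|_F\lesssim\sqrt{D\Lambda(w)}$. If $|w-w'|\le\sigma$, then $\Lambda(w')\lesssim\Lambda(w)$.*

*(b) With $\mathsf H=\mathsf H(\pi_w,\pi_{w'})$,*
$$\Lambda(w')\lesssim\Lambda(w)+D\mathsf H^2,\qquad|b(x+w')-b(x+w)|\lesssim\sqrt D\,\mathsf H+1.$$

*(c) If $|w|\le1$ and $v\le2\sigma^2$, then whp*
$$\Lambda(w+\sqrt v\xi)\lesssim\Lambda(w),\qquad|b(x+w+\sqrt v\xi)-b(x+w)|\lesssim\sqrt{vLD\Lambda(w)}+1,$$
$$|s(x+\sigma\xi)-s(x)|\lesssim\sigma\sqrt L\,\big(\|\Gamma(0)\|_F+\sqrt D\big).$$

*(d) With probability at least $\frac15$, we have $\Lambda(0)\lesssim\sigma^{-1}|s(x+\sigma\xi)-s(x)|+\sqrt D$.*

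**Proof.** We have $d\pi_w/d\pi_0\le e^{3|Z|+C\sqrt D}$. By typicality, the set $\{|Z|+S_1>C\sqrt D\}$ therefore contributes negligibly to any fixed moment under $\pi_w$. Conditioning $\pi_0$ on its complement preserves the exponential form in (A.2). So we may assume $|U|+|Y|\lesssim\sqrt D$.

(a) We have $\|\operatorname{Cov}(U,Y)\|_F^2\le\operatorname{tr}\operatorname{Cov}(U)\,\|\Gamma\|$ and $\nabla_w\pi_w[U]=-\operatorname{Cov}(U,Z)$. A shift by at most $\sigma$ changes the posterior density by a factor $e^{O(1/L)}$.

(b) For $g\ge0$ we have $\pi_{w'}[g]\le2\pi_w[g]+2\mathsf H^2\sup g$. Apply this to $g=(\mathbf e\cdot(Y-\pi_w[Y]))^2$ for unit vectors $\mathbf e$. The second bound holds because total variation is at most $\mathsf H$.

(c) Write $\sqrt v\xi=W_v$ for a Brownian motion $W$, and put
$$A(\omega)=\sup_{r\le v}|W_r\cdot(Z-\pi_w[Z])|.$$
For each $\omega$, this is the maximal modulus of a Brownian motion of total variance $O(L^{-2})$. So whp $\pi_w[e^A1_{A>1}]\le e^{-L}$ and $\sup_{r\le v}|W_r|\le1$.

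On this event, $\pi_{w+W_r}$ and $\pi_w$ are within constant factors on $\{A\le1\}$, and both give negligible mass to $\{A>1\}$. Hence, up to negligible multiples of the identity,
$$c\,\Gamma(w)\preceq\Gamma(w+W_r)\preceq C\,\Gamma(w)\qquad\text{for all }r\le v.\tag{A.5}$$

For $\Phi\in\{U,Z\}$, the function $w\mapsto\pi_w[\Phi]$ has gradient $-\operatorname{Cov}(\Phi,Z)$. Its Laplacian is
$$\operatorname{Cov}(\Phi,|Z|^2)-2\operatorname{Cov}(\Phi,Z)\,\pi_w[Z],$$
which has norm $O(\sqrt D\,\|\operatorname{Cov}(\Phi,Y)\|_F)$. Since $v\sqrt D\le\sqrt v$, Itô's formula and the martingale tail bound show that whp
$$\big|\pi_{w+W_v}[\Phi]-\pi_w[\Phi]\big|\lesssim\sqrt{vL}\,\Theta.$$
Here $\Theta$ is any deterministic bound for $\|\operatorname{Cov}(\Phi,Y)\|_F$ along the path on the above event. By (A.5), we may take $\Theta=C\sqrt{D\Lambda(w)}$ for $\Phi=U$, and $\Theta=C(\|\Gamma(w)\|_F+1)$ for $\Phi=Z$. The linear terms in (A.2) contribute $O(\sqrt{vD})$ whp.

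(d) Let $\mathbf e$ be a top unit eigenvector of $\operatorname{Cov}_{\pi_0}Z$, with eigenvalue $\lambda_1$. By typicality, $\Lambda(0)\lesssim\lambda_1+\sqrt D$. So we may assume $\lambda_1\ge1$.

Write $\xi=\xi_\perp+\eta\mathbf e$. The argument for (A.5) applies to $\sigma\xi_\perp$, and a further shift by at most $\sigma$ changes variances by a constant factor. Thus, whp in $\xi_\perp$, the function $\eta\mapsto\mathbf e\cdot\pi_{\sigma\xi}[Z]$ decreases at rate at least $c\sigma\lambda_1$ on $[-1,1]$.

Within $[-1,1]$, this function is therefore within $c\sigma\lambda_1/2$ of $\mathbf e\cdot\pi_0[Z]$ only on an interval of length at most one. The rest of $[-1,1]$ has Gaussian measure at least $0.24$. Conclude by (A.2), using that $|\xi|\le2\sqrt D$ whp. $\blacksquare$

**Lemma 9 (Freezing time).** *If $0\le t'-t\le h$ and $y\sim\rho(t')$, then whp $|b_{\mathsf F}(t',y)-b(t,y)|\le F/4$.*

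**Proof.** Let $p_r(y|\omega)$ be the Gaussian density of $x_r$ given $\omega$. Define $z,V,U$ at each time $r\in[t,t']$ with base point $y$. Let $\mathcal G$ be the set of pairs $(\omega,y)$ with $S_1+S_2\le C\sqrt D$ and with $\big||z|^2-d\big|+|V\cdot z|\le L\sqrt D$ throughout $[t,t']$.

Suppose the first condition holds, and the second holds with $L/2$ at one time. Then $|z|+|\partial_rz|\lesssim\sqrt D$ on $[t,t']$, so $|z|^2$ and $V\cdot z$ vary by $O(hD)=O(\sqrt D)$. Hence $\mathcal G^c$ is negligible under the joint law at either endpoint.

On $\mathcal G$ we have $|\partial_r\log p_r|\lesssim L\sqrt D$ and $|U|+|\partial_rU|\lesssim\sqrt D$. For $r\in\{t,t'\}$, the quantity
$$\rho(t',y)^{-1}\int1_{\mathcal G^c}\,(1+|U|)\,p_r\,d\nu$$
has negligible mean by Cauchy–Schwarz, so it is negligible whp. Since $b(r,y)=\int Up_r\,d\nu/\int p_r\,d\nu$, we get $|b(t',y)-b(t,y)|\lesssim hLD$ whp. Also $\epsilon|s(t',y)|\lesssim\epsilon\sqrt D$ whp. Both terms are $O(F/\sqrt L)$, by (A.1) and $\epsilon h\le\sigma^2$. $\blacksquare$

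**Lemma 10 (The look-ahead certifies itself).** *Fix $|\zeta|\le3$ and any Borel map $g$, and let $T(x)=x+h(b(x)+\zeta)$. Let $\mathcal A$ be the set of typical $x$ with*
$$\Lambda(0)\le C\Lambda_h\quad\text{and}\quad|g(T(x))-b(x)-\zeta|\le\kappa\sqrt D.$$
*Then $\rho(\mathcal A\cap T^{-1}\mathcal B)\lesssim\rho(\mathcal B)$ for every Borel set $\mathcal B$.*

**Proof.** Let $x\in\mathcal A$. By Lemma 8(a) and (A.1), we have $h\|\nabla b\|_F\le\frac12$ on the ball of radius $\sigma$ about $x$.

Suppose $T(x')=T(x)$ with $x'\in\mathcal A$. The condition on $g$ gives
$$|x-x'|=h|b(x)-b(x')|\le2h\kappa\sqrt D\le\sigma.$$
The gradient bound then gives $|x-x'|\le\frac12|x-x'|$. So $T$ is injective on $\mathcal A$.

On $\mathcal A$ we have $\log\det\nabla T\ge h\nabla\cdot b-h^2\|\nabla b\|_F^2$. Together with (A.3) and (A.4), this gives
$$\rho(T(x))\det\nabla T(x)\ge\rho(x)\,e^{hq(x)-C}\ge c\,\rho(x).$$
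Now change variables. $\blacksquare$

**Lemma 11 (Mean-square bounds).** *For $x\sim\rho(t)$, let*
$$Q(t)=D+\mathbb E\|\nabla b\|_F^2+\mathbb E\|\nabla s\|_F^2,\qquad\lambda^2(x)=\operatorname{Var}_{\pi_0}(b(x)\cdot Z).$$
*Then $\mathbb E\lambda^2\lesssim Q(t)\lesssim D^{3/2}$, and $\int_1^2Q(t)\,da\lesssim D$.*

**Proof.** Posterior moments of $z$ and $V$ grow at most polynomially in $x$, and they have all moments under $\rho$. This justifies the differentiations and integrations by parts below.

Given $\omega$, Gaussian integration by parts yields
$$\mathbb E(b\cdot z-\gamma\nabla\cdot b)^2\le\mathbb E|b|^2+\gamma^2\mathbb E\|\nabla b\|_F^2.$$
Since $\nabla\cdot b$ depends only on $x$, averaging over $\omega$ gives $\mathbb E\lambda^2\lesssim Q$.

For $\Phi\in\{V,I\}$, let $\varphi(x)=\pi_0[\Phi]$. Integrate by parts twice in $z$, and use $\mathbb E[(\Phi-\varphi)\cdot\nabla^2\varphi]=0$. This gives
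$$2\gamma^2\,\mathbb E\|\nabla\varphi\|_F^2=\mathbb E\big[|\Phi-\varphi|^2(|z|^2-d)\big]=\gamma\,\partial_\gamma\,\mathbb E|\Phi-\varphi|^2.\tag{A.6}$$
For the second equality, differentiate the Gaussian density in $\gamma$. The term containing $\partial_\gamma\varphi$ vanishes by orthogonality.

We have $I-\pi_0[I]=-\gamma(z-\pi_0[z])$, so $\mathbb E|\Phi-\varphi|^4\lesssim D^2$ in both cases. By Cauchy–Schwarz, the middle term of (A.6) is $O(D\sqrt d)$. Since $\gamma\partial_\gamma=2a\partial_a$, the integral of the last term against $da/a$ is $O(D)$.

To conclude, use $s=(\pi_0[I]-x)/\gamma^2$ and $b=\pi_0[V]-\gamma\dot\gamma s$. $\blacksquare$

### A.4 Proof of Theorem 7

Until the end of Step 5 we work under the law $\mathbb P$ of the true diffusion. Imagine that every dyadic interval is tested with its own fresh randomness, whether or not the rule reaches it.

Fix $\theta$ and one such interval $[t,t+h]$ with $h>h_*$, so that $\kappa<1$. Its test is run at $x=X_t\sim\rho(t)$. Call a point *accurate* if $|\hat b-b|+|\hat s-s|\le\sigma$ there. The inaccurate points have $\rho(t)$-measure $O(e(t)/\sigma^2)$. Call an event *rare* if its probability is $O(e(t)/\sigma^2)$ plus a negligible term.

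**Step 1: a test that passes has read accurate values.** It is rare that $x$ is atypical or inaccurate. By (A.3), whp $\rho(x+\sigma\xi_j)\ge c\rho(x)$. Translating $x$ by $\sigma\xi_j$ then shows that inaccurate probes are rare.

If $x$ is typical, and $x$ and the probes are accurate, then (T1) implies $\Lambda(0)\lesssim\Lambda_h$ except with probability $(4/5)^L$. This follows from Lemma 8(d).

Put $\zeta=u-b(x)$. Given an accurate $x$, this is Gaussian with covariance $Id/D$ and mean of norm at most $\sigma$. Whp $|\zeta|\le3$ and its density is at most three times that of $\mathsf N(0,Id/D)$. So we may integrate Lemma 10 over $\zeta$.

For any fixed $g$, it is therefore rare that $\Lambda(0)\lesssim\Lambda_h$ and $|g(y)-u|\le\kappa\sqrt D$ while $y$ is inaccurate. Take $g=\hat b$. Outside a rare event, a pass is then *sound*: $x$ is typical, $x$ and $y$ are accurate, $|\zeta|\le3$, and $\Lambda(0)\lesssim\Lambda_h$.

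**Step 2: after a sound pass the drift stays near $u$.** Let $\Psi(r)=\log\pi_0[e^{-ru\cdot Z}]$, which is convex. The symmetrized KL divergence between $\pi_0$ and $\pi_{ru}$ is $\mathsf J(r)=r\int_0^r\Psi''$, and it increases with $r\ge0$. By (A.2),
$$\mathsf J(h)=hu\cdot(s(y)-s(x))+h^2|u|^2/\gamma^2.\tag{A.7}$$
So (T3) and (A.1) give $\mathsf J(h)\lesssim\kappa^2$. Hence $\mathsf H(\pi_0,\pi_{ru})\lesssim\kappa$ for $0\le r\le h$. By Lemma 8(b),
$$\Lambda(ru)\lesssim\Lambda_h,\qquad|b(x+ru)-u|\lesssim\kappa\sqrt D.$$

Write $X_{t+r}=x+w_r+E_r$, where
$$w_r=ru+\sqrt{2\epsilon}\,(W_{t+r}-W_t),\qquad E_r=\int_0^r\big(b_{\mathsf F}(t+r',X_{t+r'})-u\big)\,dr'.$$
Call $r$ *good* if
$$|w_r|\le2,\quad\Lambda(w_r)\le C\Lambda_h,\quad|b(t,x+w_r)-u|\le\tfrac F4,\quad|b_{\mathsf F}(t+r,X_{t+r})-b(t,X_{t+r})|\le\tfrac F4.$$
Note that $\sqrt{\epsilon hLD\Lambda_h}\lesssim F/\sqrt L$. So by Lemmas 8(c) and 9, for each $r$ the probability that the pass is sound and $r$ is not good is negligible. By Cauchy–Schwarz and Markov's inequality, outside a negligible event the times that are not good contribute at most $hF/4$ to $\int|b_{\mathsf F}-u|\,dr$.

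While $|E_r|\le\sigma$, Lemma 8(a) gives, at every good time,
$$|b_{\mathsf F}(t+r,X_{t+r})-u|\le\frac F2+\frac{|E_r|}{4h}.$$
Integrating gives $\sup|E|\le\frac34hF+\frac14\sup|E|$, so $\sup|E|\le hF\le\sigma/2$. By continuity, $|E_r|$ never reaches $\sigma$. Thus $|b_{\mathsf F}-u|\le F$ at every good time.

**Step 3: the likelihood bound.** A pass has $|u|\le L\sqrt D$, and $\mathbb E(|b_{\mathsf F}|-C\sqrt D)_+^2$ is negligible. By Steps 1 and 2, the interval contributes at most
$$C\epsilon^{-1}hL^2D\,e(t)/\sigma^2$$
to $\mathcal T$, plus a negligible term. Untested steps have $F\gtrsim L\sqrt D$ and contribute negligibly.

Since $\theta$ is uniform, the left endpoints $t_i$ of the intervals of length $h$ satisfy
$$\mathbb E_\theta\sum_i\psi(t_i)\le h^{-1}\int\psi\,dt\qquad\text{for all }\psi\ge0.\tag{A.8}$$
There are at most $L$ step lengths. So $\mathcal T\lesssim L^5D^{9/4}\Delta\le D^{7/2}\Delta$, up to a negligible term. Also $\mathcal E\le D^{1/4}\Delta$, and the number of steps is always $O(L/h_*)=O(L^4D^{5/4})$. Theorem 4 and the endpoint estimates of Appendix A.2 now give $\mathsf{KL}(\rho_1\|\tilde\rho_1)\le D^4\Delta+\delta$.

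**Step 4: tests seldom fail.** Let $\phi_r$ be the flow of the autonomous field $b(t,\cdot)$. For typical $x$, Lemma 8(a) shows that $\phi_r(x)$ exists and stays within distance one of $x$ for $|r|\le2h$. Liouville's formula gives
$$\rho(\phi_r(x))\det\nabla\phi_r(x)=\rho(x)\exp\int_0^rq(\phi_{r'}(x))\,dr'.$$
Stop the flow, in either direction, when the integral of $|q|$ reaches one. Restricted to typical starting points that have not yet been stopped, the law of $\phi_r(x)$ is at most $3\rho$.

By (A.4), $\mathbb E|q|\lesssim\sqrt D$. So stopping occurs within $[-h,2h]$ with probability $O(h\sqrt D)$. At typical points, $\|\Gamma(0)\|_F\lesssim\|\nabla s\|_F+\sqrt D$. By Lemma 11 and Chebyshev's inequality, the conditions
$$x\text{ typical},\qquad\|\Gamma(0)\|_F\le\frac{\Lambda_h}L,\qquad\int_{-h}^{2h}\lambda(\phi_r(x))\,dr\le\frac\kappa L\tag{A.9}$$
therefore fail with probability at most
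$$L^C\Big(h\sqrt D+h^4D^2Q(t)+\frac{h^3DQ(t)}\epsilon\Big).\tag{A.10}$$

We claim that under (A.9) the test passes outside a rare event. As in Step 1, we may assume that $x$ and the probes are accurate and that $|\zeta|\le3$. Then (T1) holds whp, by Lemma 8(c) and (A.1).

Along the flow, the posterior moves with Hellinger speed $\lambda/2$. So it stays within $\kappa/L$ of $\pi_0$. Lemma 8(b) and (A.1) give, for $-h\le r\le2h$,
$$\Lambda(\phi_r(x)-x)\lesssim\Lambda_h,\qquad|\phi_r(x)-x-ru|\lesssim h\kappa\sqrt{D/L}.$$
The last distance is at most $\sigma$. By Lemma 8(a), the segment from $\phi_r(x)$ to $x+ru$ therefore has Hellinger length $O(h\kappa\sqrt{D\Lambda_h})=O(\kappa/L)$. Hence
$$\mathsf H(\pi_0,\pi_{ru})\lesssim\kappa/L\qquad(-h\le r\le2h).\tag{A.11}$$

By Lemma 8(b), $|b(y)-u|\lesssim\kappa\sqrt{D/L}$. Step 1 with $g=b$ now shows that $y$ is accurate outside a rare event. So (T2) holds.

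For (T3), note that
$$-2\log\int\sqrt{\pi_{-hu}\,\pi_{2hu}}=\int_{-h}^{2h}\min(r+h,\,2h-r)\,\Psi''(r)\,dr\ge\mathsf J(h).$$
So (A.11) gives $\mathsf J(h)\lesssim\kappa^2/L^2$. By (A.7) and (A.1), the left side of (T3) is at most $\mathsf J(h)+2\sigma h|u|\le\kappa^2$. This proves the claim.

**Step 5: counting.** Let $\bar Q(a)$ be the average over the blocks of $\int_0^1Q(t)\,dt$. It satisfies the bounds in the theorem, by Lemma 11.

In each block, the number of intervals processed is at most $1+1/h_0$ plus twice the number of failed tests. The initial segment $[0,\theta]$ needs $O(L\sqrt D)$ steps. Sum (A.10) over all dyadic intervals, using (A.8). The rare events add $O\big(1+\Delta/(\sigma^2h_*)\big)$ expected failures, which is $O(1)$ when $\Delta\le D^{-5}$.

Under $\mathbb P$, the expected number of tests and steps is therefore at most
$$L^C\Big(\frac1{h_0}+\sqrt D+h_0^3D^2\bar Q+\frac{h_0^2D\bar Q}\epsilon\Big)\le L^{C'}\Big(\epsilon D+\frac{\bar Q}{\epsilon^3D}\Big).$$

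It remains to pass to the law $\tilde{\mathbb P}$ of the sampler. Step 3 and Theorem 4 give $\mathsf{KL}(\mathbb P\|\tilde{\mathbb P})\le2/D$, so the two laws are within total variation $D^{-1/2}$. The count never exceeds $O(L^4D^{5/4})$. Its expectation therefore changes by $O(L^4D^{3/4})=O(L^4\epsilon D)$.

Each test makes $L+2$ evaluations, and each step makes at most five on average. $\blacksquare$
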